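\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\codeq}{\textsc{CoDEQ}}
\DeclareMathOperator{\dist}{dist}

\title{\Large\bfseries Short Proofs for Vector Quantization under Streaming Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aden-Ali, Ferhatosmanoglu, Greaves-Tunnell, Mishra and Wagner showed that a data-dependent quantization for $(1+\eps)$-approximate nearest neighbor search can be maintained under insertions and deletions with one small disk read and one small disk write per update. Their proof rests on an earlier static quantization theorem. We give a short proof whose only outside ingredient is the Johnson--Lindenstrauss lemma. A new query rule reduces the accuracy analysis to one observation about binary tries and one random event at a single scale. We recover their accuracy, consistency, memory, I/O and update time guarantees. We do not recover their stated polylogarithmic query time: our queries scan the sketch, and we show that the stated bound would refute the randomized Strong Exponential Time Hypothesis. We also give a short proof of their second result, the guarantee for the quantizer \codeq, in full and with better bounds.
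\end{abstract}

\section{Introduction}

An approximate nearest neighbor (ANN) query asks for a stored vector that is nearly as close to a given vector as any other. Large vector databases answer such queries from a \emph{quantized} copy of the data in main memory, and leave the exact vectors on disk. The smallest known quantizations are \emph{data-dependent}: which bits of a point are worth keeping depends on the other points. When the dataset changes, bits that were discarded earlier may be needed again.

Aden-Ali et al.~\cite{AFGMW} introduced a model for this problem. Their main theorem says that $O(\log(1/\eps\delta)+\log\log N)$ bits per coordinate suffice for $(1+\eps)$-ANN with failure probability $\delta$ on a changing set of at most $N$ points, even if an update may fetch only one vector from disk. A full proof consists of their update procedures together with the analysis of a static sketch, which they import from~\cite{IRW,IW18,Wagner}. This leads to the question we address: \emph{how little is needed to prove the theorem from first principles?}

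\subsection{Our Contributions}

Our first result, Theorem~\ref{thm:main}, gives a short and self-contained proof of \cite[Theorem~3.1]{AFGMW} and of its general form \cite[Theorem~B.3]{AFGMW}, with one exception. Those theorems also list a polylogarithmic query time, whereas ours is linear in the size of the sketch. Proposition~\ref{prop:seth} shows that this clause is false under a standard hardness hypothesis, whatever the memory size. Every other guarantee is matched or improved.

Our second result, Theorem~\ref{thm:codeq}, implies the guarantees for the kd-tree quantizer \codeq\ \cite[Theorems~4.3 and~4.4]{AFGMW} in full. It uses two reads instead of three, and removes the $\log n$ factors from the I/O sizes and the update time.

\paragraph{Our techniques.}
We write each randomly shifted point as a bit string and store the strings in a binary Patricia trie. Each node keeps a short window of bits around the position where it separates from its sibling. A window gives a lower bound on the distance from the query to the points below the node, namely the distance to the nearest point of space that has those bits. We return the leaf for which the largest such lower bound is smallest.

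Let $K$ be the smallest ball around the query that contains a data point. Every window above the returned leaf then occurs in some point of $K$. If $K$ lies in one grid cell, inspecting just two of these windows shows that the answer shares a much smaller cell with a point of $K$ (Lemma~\ref{lem:key}). That is the whole accuracy argument. It reconstructs no points, and needs no induction or union bound over scales.

For \codeq, we index a tournament tree by point identifiers, so that all the addresses a queue update needs are known in advance. A rank argument gives the stability of median splits.

\subsection{Prior Methods}

The closest work is \cite{AFGMW}, and we know of no other proof of its theorems. It maintains QuadSketch~\cite{IRW}, a pruned, randomly shifted quadtree whose analysis requires a point to be far from the cell boundaries at every level. Queries from outside the dataset are handled by the method of Indyk and Wagner~\cite{IW18}, as developed in \cite[Chapter~4]{Wagner}. That method cuts the tree at its compressed paths, recovers approximate points in one piece at a time, and recurses below the nearest of them.

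We retain two ideas from this line of work. Our windows hold essentially the information kept by its middle-out compression. Our insertion is a binary version of the one in \cite{AFGMW}, which walks to a leaf and fetches that leaf's vector. What we add is the query rule and its analysis, which replace the imported static theorem, and the observation that a deletion needs no other vector.

For \codeq, the proof in \cite{AFGMW} uses a binary heap in which every node stores a path of disk addresses. These paths must be repaired as keys move. A tournament tree has a fixed shape and needs no such bookkeeping. Section~\ref{sec:related} credits the remaining tools.

\section{Definitions and Computational Model}

We use the framework of \cite{AFGMW}. The dataset $X$ is a subset of a universe $\U$ of vectors and currently has $n$ points. Each point carries a distinct identifier in $[N]$, which serves to report it and to break ties. An update supplies a point together with its identifier.\footnote{If a deletion supplies only the identifier, one extra read fetches the vector. The number of reads is then still within the bounds of \cite{AFGMW}.} Updates and queries are independent of the random seed.

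\subsection{Dynamic Consistency}

\begin{definition}
A data structure is \emph{dynamically consistent} if, for every seed and after every sequence of updates, it answers all queries exactly as it would if it were built from the current dataset with that seed.
\end{definition}

\subsection{The DySk Model}

In the model of dynamic sketches with disk access (DySk), queries use main memory only. Updates may also access a disk, which is an initially empty table from addresses to data. One \emph{read I/O} or \emph{write I/O} accesses a list of addresses specified all at once. Its size is the number of words transferred.

A word holds an identifier or a coordinate, and arithmetic on coordinates takes unit time. As in \cite{AFGMW}, memory bounds exclude the scratch space of an operation. The bounds of Section~\ref{sec:main} also exclude, as they do there, the random seed and the cost of the initial dimension reduction.

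\section{Accurate ANN Quantization under Updates}\label{sec:main}

A data structure solves \emph{streaming $(\eps,\delta)$-ANN} if, at any time and for any query $q$, it returns with probability at least $1-\delta$ a point $y\in X$ with
\[
\|q-y\|\le(1+\eps)\min_{x\in X}\|q-x\|.
\]
Let $\eps,\delta\in(0,1/2]$. Scale $\U\subset\R^D$ so that distances between distinct points lie in $[1,\Phi]$, where $\Phi\ge4$. Queries range over all of $\R^D$. The dimension after dimension reduction is
\[
d=\min\{D,\;O(\eps^{-2}\log(N/\delta))\}.
\]

\begin{theorem}\label{thm:main}
Streaming $(\eps,\delta)$-ANN has a dynamically consistent solution in the DySk model with:
\begin{itemize}
\item \textbf{Main memory space:} $O\big(n\,(d\log\frac{d}{\eps\delta}+\log N+\log\log\Phi)\big)$ bits.
\item \textbf{I/Os per update:} one read and one write, of $O(d)$ words each. Deletions need only the write.
\item \textbf{Disk space:} $O(nd)$ words.
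\item \textbf{Update time:} $O\big(d\log\frac{d\Phi}{\eps}+\log N\big)$.
\item \textbf{Query time:} $O\big(nd\log\frac{d}{\eps\delta}\big)$.
\end{itemize}
\end{theorem}

For comparison, \cite[Theorem~3.1]{AFGMW} takes the dimension to be already reduced to $O(\eps^{-2}\log N)$, and takes $\log\Phi=O(\log N)$.\footnote{Under that convention the comparison holds for every $\delta$. For input of arbitrary dimension, our $d$ is $O(\eps^{-2}\log N)$ whenever $\delta\ge N^{-O(1)}$.} Our bounds then become
\[
O\Big(n\,\frac{\log N}{\eps^2}\Big(\log\frac1{\eps\delta}+\log\log N\Big)\Big)
\]
bits of memory, I/Os of $O(\eps^{-2}\log N)$ words, and update time $\tilde O(\eps^{-2}\log^2N)$. These are the bounds stated there. For general $\Phi$ we likewise obtain the bounds of \cite[Theorem~B.3]{AFGMW}, and the aspect ratio costs only $O(\log\log\Phi)$ bits per point.

The remaining clause of \cite[Theorem~3.1]{AFGMW} is a query time of $\tilde O(\eps^{-2}\log^2N)$, which is justified there by a citation. A standard reduction, due to Williams~\cite{Williams}, shows what it would entail.

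\begin{proposition}\label{prop:seth}
Suppose that for some constant $\gamma\in(0,1]$, streaming $(\eps,1/3)$-ANN with $D,\log\Phi=O(\log N)$ can be solved with update and query time $n^{1-\gamma}\,\mathrm{poly}(\eps^{-1},\log N)$. Then satisfiability of CNF formulas with $k$ variables and $m$ clauses can be decided in randomized time $2^{(1-\gamma/2)k}\,\mathrm{poly}(k,m)$.
\end{proposition}

The conclusion contradicts the randomized Strong Exponential Time Hypothesis (SETH), and the stated query time is the case $\gamma=1$. Under SETH, then, the exponent of $n$ in our query time is optimal given our update time. Both proofs are in Appendix~\ref{app:main}.

\section{A Simpler Implementation of \codeq}

\subsection{The Quantizer}

In this section $d$ is the dimension of the input. \codeq~\cite{AFGMW} draws a random rotation and distinct coordinates $j_1,\dots,j_L$. It distributes $X$ down a complete binary tree of height $L$. A node at depth $\ell-1$ orders its set $S$ by rotated coordinate $j_\ell$. It sends the lowest $g(|S|)$ points to its left child and the rest to its right child, where $g(m)=\max\{\lceil m/2\rceil-1,0\}$. We call this pair of sets the \emph{split} of $S$. We use only that $g(m)$ and $m-g(m)$ are both nondecreasing.

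The code of a point is the $L$-bit name of its leaf. The codebook holds the mean of the unrotated points in each leaf, and as in \cite{AFGMW} arithmetic on means is exact. Queries are answered from the codes and the codebook.

\subsection{Dynamic Updates}

Call $S'$ a \emph{small change} of $S$ if $|S\setminus S'|\le1$ and $|S'\setminus S|\le1$. The next two lemmas take the place of \cite[Theorems~4.1 and~4.2]{AFGMW}.

\begin{lemma}\label{lem:stable}
Let $S'$ be a small change of $S$, and let $(A,B)$ and $(A',B')$ be the splits of $S$ and $S'$. Then $A'$ and $B'$ are small changes of $A$ and $B$, and only $\max A$ or $\min B$ can switch sides.
\end{lemma}

\begin{lemma}\label{lem:queue}
A set of one-word keys with distinct identifiers in $[N]$ can be kept on disk so that a batch of $O(1)$ insertions and deletions takes $O(\log N)$ time, one read and one write, of $O(\log N)$ words each. The new maximum and its identifier are known after the read.
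\end{lemma}

\subsection{Theoretical Guarantees}

Let $b$ be the number of bits in a numerical value, and let $T=2^L\max\{d,L,\log N\}$.

\begin{theorem}\label{thm:codeq}
\codeq\ has a dynamically consistent implementation with:
\begin{itemize}
\item \textbf{Main memory space:} $nL+2^Ldb+2^{L+1}(2\log N+db)+d^2b$ bits.
\item \textbf{I/Os per update:} two reads and one write, of $O(T)$ words each.
\item \textbf{Update time:} $O(d^2+T)$.
\end{itemize}
\end{theorem}

With the same memory, \cite[Theorem~4.3]{AFGMW} uses three reads and one write, of up to $O(T\log n)$ words, and time $O(d^2+T\log n)$. The proofs are in Appendix~\ref{app:codeq}.

\section{Extended Related Work}\label{sec:related}

\paragraph{Quantization for ANN search.}
The sketches discussed above descend from \cite{IW17}. The main static sketch of \cite{IW18} avoids the $\log\log N$ term that appears both in \cite{AFGMW} and here. Shifted Z-orders are a standard tool for ANN; see \cite{CHJ}. Sending a grid point modulo a coarser grid, and decoding it to the candidate nearest a known vector, is standard in quantization with side information; see \cite{Davies}. Our node costs are distances to such decoded points. White and Zhang~\cite{WZ} also select a point by minimizing a lower bound computed from stored coordinates, to obtain a $3$-approximation in $\ell_\infty$.

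\paragraph{Data structures on disk.}
Patricia tries are due to Morrison~\cite{Morrison}. Searching one blindly and then fetching a single string is the basic step of the String B-tree~\cite{FG}. Tournament trees are classical \cite[Section~5.4.1]{Knuth}, and Kumar and Schwabe~\cite{KS} used them as external memory priority queues.

\paragraph{Hardness of ANN search.}
Proposition~\ref{prop:seth} lets $\eps$ tend to zero, which keeps its proof elementary. Rubinstein~\cite{Rubinstein} proved that SETH forces nearly linear query time already for small constant $\eps$.

\begin{thebibliography}{99}\small
\bibitem{Achlioptas} D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.}, 66(4), 2003.
\bibitem{AFGMW} I.~Aden-Ali, H.~Ferhatosmanoglu, A.~Greaves-Tunnell, N.~Mishra, and T.~Wagner. Quantization for vector search under streaming updates. arXiv:2512.18335, 2025.
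\bibitem{CHJ} T.~M. Chan, S.~Har-Peled, and M.~Jones. On locality-sensitive orderings and their applications. arXiv:1809.11147, 2018.
\bibitem{Davies} P.~Davies, V.~Gurunathan, N.~Moshrefi, S.~Ashkboos, and D.~Alistarh. New bounds for distributed mean estimation and variance reduction. arXiv:2002.09268, 2020.
\bibitem{FG} P.~Ferragina and R.~Grossi. The String B-tree: a new data structure for string search in external memory and its applications. \emph{J. ACM}, 46(2), 1999.
\bibitem{IRW} P.~Indyk, I.~Razenshteyn, and T.~Wagner. Practical data-dependent metric compression with provable guarantees. In \emph{NIPS}, 2017.
\bibitem{IW17} P.~Indyk and T.~Wagner. Near-optimal (Euclidean) metric compression. In \emph{SODA}, 2017.
\bibitem{IW18} P.~Indyk and T.~Wagner. Approximate nearest neighbors in limited space. In \emph{COLT}, 2018.
\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.
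\bibitem{Knuth} D.~E. Knuth. \emph{The Art of Computer Programming}, volume~3. Addison-Wesley, second edition, 1998.
\bibitem{KS} V.~Kumar and E.~J. Schwabe. Improved algorithms and data structures for solving graph problems in external memory. In \emph{SPDP}, 1996.
\bibitem{Morrison} D.~R. Morrison. PATRICIA---Practical algorithm to retrieve information coded in alphanumeric. \emph{J. ACM}, 15(4), 1968.
\bibitem{Rubinstein} A.~Rubinstein. Hardness of approximate nearest neighbor search. In \emph{STOC}, 2018.
\bibitem{Wagner} T.~Wagner. \emph{Efficient Metric Representations for Big Data}. PhD thesis, MIT, 2020.
\bibitem{WZ} N.~White and T.~Zhang. Approximate nearest neighbor in ultra-high dimensional $\ell_\infty$. arXiv:2609.09427, 2026.
\bibitem{Williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.}, 348, 2005.
\end{thebibliography}

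\appendix

\section{Proofs for Accurate ANN Quantization}\label{app:main}

We first work in the discrete torus $\T=(\Z/2^h\Z)^d$, where $\dist(x,y)$ is the least Euclidean distance between integer representatives. Data points with different identifiers may coincide. Section~\ref{app:round} passes to Euclidean input by projecting and rounding.

\subsection{The data structure}

Set
\[
\Lambda=\Big\lceil\log_2\frac{4d^{3/2}}{\eps\delta}\Big\rceil,\qquad M=d\Lambda,
\]
and draw $\sigma\in\T$ uniformly. The \emph{string} of $z\in\T$ lists the $dh$ bits of $z+\sigma$ in Z-order: the top bit of each coordinate, then the second bit of each, and so on. The bits of a point always mean the bits of its string. For $0\le t\le h$, the points with given first $dt$ bits form a \emph{level-$t$ cell}, which is a cube of side $2^{h-t}$.

\medskip\noindent\textbf{Build:}
The disk holds each point at the address given by its identifier. Main memory holds the Patricia trie of $X$, defined as follows. A node $v$ represents a set $X_v$, equal to $X$ at the root, and stores the length $\ell(v)$ of the longest common prefix of $X_v$. If $\ell(v)<dh$, then $v$ has two children, which divide $X_v$ according to bit $\ell(v)+1$. Otherwise $v$ is a leaf, and keeps the identifiers of $X_v$ in a balanced search tree.

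A node $v$ with parent $u$ also stores the bits of its common prefix in the \emph{window}
\[
W(v)=\{\,j:\ 1\le j\le\ell(v),\ \ |j-\ell(u)|\le M\,\}.
\]
The window of the root is empty. A point $z\in\T$ \emph{matches} $v$ if it has the stored bits in these positions.

\medskip\noindent\textbf{Query:}
Given $q\in\T$, assign to each node the cost
\[
c(v)=\min\{\dist(q,z):\ z\in\T\text{ matches }v\}.
\]
Choose the leaf that minimizes the largest cost on its path from the root, taking the leftmost in case of a tie. Return its smallest identifier.

\subsection{Accuracy}

\begin{lemma}\label{lem:key}
Let $K\subseteq\T$ contain a data point $x$, and suppose that all points of $K$ have the same first $a$ bits. Let $y$ be a data point such that every node on its path is matched by some point of $K$. Then $y$ shares its first $a'=\min\{a+M,dh\}$ bits with some point of $K$.
\end{lemma}

\begin{proof}
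If $y$ shares its first $a'$ bits with $x$, we are done. Otherwise their lowest common ancestor $u$ has $\ell(u)<a'$. The child of $u$ toward $y$ stores bit $\ell(u)+1$ of $y$, so some point of $K$ differs from $x$ in that bit. Hence $\ell(u)\ge a$, and $y$ agrees with all of $K$ in the first $a$ bits.

Descend from $u$ toward $y$ to the first node $v$ with $\ell(v)\ge a'$. The prefix length of its parent lies in $[a,a')$, so $W(v)$ contains $a+1,\dots,a'$. A point of $K$ that matches $v$ therefore agrees with $y$ in the first $a'$ bits.
\end{proof}

\begin{lemma}\label{lem:accuracy}
Fix $X$ and $q$, and let $r=\min_{x\in X}\dist(q,x)$. With probability at least $1-\delta$, the returned point $y$ satisfies $\dist(q,y)\le(1+\eps)r$.
\end{lemma}

\begin{proof}
Let $K$ be the closed ball of radius $r$ around $q$. A nearest neighbor matches every node on its own path, so all costs on that path are at most $r$. The same then holds for the path of $y$. That is, every node on it is matched by a point of $K$.

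Let $t\in\{0,\dots,h\}$ be largest with $2^{h-t}\ge2dr/\delta$, or $t=0$ if there is no such value. We claim that $K$ lies in one level-$t$ cell with probability at least $1-\delta$. For $t=0$ the cell is all of $\T$. For $t>0$, each coordinate of $q+\sigma$ is uniform modulo $2^{h-t}$, and at most $2r$ residues let $K$ cross a cell boundary in that coordinate. The failure probability is thus at most $2dr/2^{h-t}\le\delta$.

When $K$ lies in one cell, Lemma~\ref{lem:key} with $a=dt$ gives $z\in K$ that shares its first $d\min\{t+\Lambda,h\}$ bits with $y$. If $t+\Lambda\ge h$, then $y=z$. Otherwise $t<h$, so the choice of $t$ gives $2^{h-t}<4dr/\delta$, and
\[
\dist(y,z)\le\sqrt d\,2^{h-t-\Lambda}\le\eps r .
\]
In both cases $\dist(q,y)\le r+\eps r$.
\end{proof}

\subsection{Updates and resources}\label{app:updates}

An update with point $x$ starts by walking from the root to a leaf, following bit $\ell(u)+1$ of $x$ at each node $u$. Creating the first leaf and removing the last one are trivial.

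\medskip\noindent\textbf{Insertion:}
Read from disk a point $y$ of the leaf reached, and write $x$ to disk. Let $k$ be the length of the longest common prefix of $x$ and $y$. If $k=dh$, add the new identifier to the leaf.

Otherwise let $v$ be the first node of the walk with $\ell(v)>k$. Every earlier node $u$ has $\ell(u)<k$, since $x$ and $y$ agree in bit $\ell(u)+1$. So $x$ has the common prefix of each earlier node, and it first differs from every point of $X_v$ in bit $k+1$. The new trie is therefore obtained by putting in place of $v$ a node $w$ with $\ell(w)=k$, whose children are $v$ and a leaf for $x$. Only these three nodes need new windows, and their bits can be copied from $x$ and $y$.

\medskip\noindent\textbf{Deletion:}
The walk reaches the leaf of $x$. Remove the identifier and erase $x$ from disk. If the leaf is now empty, remove it and its parent $w$, and put its sibling $v$ in place of $w$. Only the window of $v$ changes, and it becomes empty if $v$ is now the root.

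Otherwise let $u$ be the new parent of $v$, and let $j$ be in the new window. If $j\le\ell(w)$, then bit $j$ was stored at $w$. If not, then $\ell(w)<j\le\ell(u)+M<\ell(w)+M$, so bit $j$ was stored at $v$. No read is needed.

\medskip\noindent\textbf{Consistency:}
Both procedures produce exactly the trie, windows and identifier sets that Build would produce. These determine every answer.

\medskip\noindent\textbf{Space and time:}
There are fewer than $2n$ trie nodes and $n$ identifiers, each taking $O(M+\log(dh)+\log N)$ bits with its pointers. The disk holds $n$ points, and each I/O transfers one. An update takes $O(dh+\log N)$ time.

A window is an interval of positions, so it fixes a run of consecutive binary digits in each coordinate of $z+\sigma$. In other words, it confines that coordinate, modulo some $2^i$ with $i\le h$, to an interval. Thus $c(v)^2$ is a sum of $d$ squared distances from a point to an interval on a cycle, and takes $O(M)$ time to compute. One traversal of the trie answers a query in $O(nM)$ time.

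\subsection{Euclidean input}\label{app:round}

We use the following form of the Johnson--Lindenstrauss lemma~\cite{JL,Achlioptas}. There is a constant $C$ such that, for $\eps,\eta\in(0,1/2]$ and $d\ge C\eps^{-2}\log(1/\eta)$, a $d\times D$ matrix $\Pi$ with independent uniform entries $\pm1/\sqrt d$ satisfies $\big|\|\Pi w\|-\|w\|\big|\le\eps\|w\|$ with probability at least $1-\eta$, for each fixed $w\in\R^D$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By rescaling the parameters, it suffices to obtain approximation $1+20\eps$ with failure probability $2\delta$, for $\eps\le1/20$. Take $\Pi$ as above with $\eta=\delta/N$, independently of $\sigma$, or take the identity if that has smaller dimension. Apply the torus structure to the images of data points and queries under
\[
f(z)=\lfloor s\,\Pi z\rfloor\bmod 2^h,\qquad s=\sqrt d/\eps,\qquad h=\lceil\log_2(10s\Phi/\eps)\rceil .
\]
The disk may hold $\Pi x$ in place of $f(x)$. Since $h=O(\log(d\Phi/\eps))$, Section~\ref{app:updates} gives consistency and all the resource bounds, for every seed.

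Fix a query $q$ whose nearest neighbor $x^*$ is at distance $r$. If $r\ge\Phi/\eps$, every data point is within $r+\Phi\le(1+\eps)r$ of $q$, and any answer is correct. Otherwise $\|x-q\|\le2\Phi/\eps$ for all $x\in X$. With probability at least $1-\delta$, the map $\Pi$ preserves these $n$ distances within a factor $1\pm\eps$. Rounding changes a scaled distance by at most $\sqrt d=s\eps$. The rounded distances are then at most $5s\Phi/\eps\le2^{h-1}$, so reduction modulo $2^h$ preserves them. Hence
\[
\big|\,s^{-1}\dist(f(x),f(q))-\|x-q\|\,\big|\le\eps\|x-q\|+\eps\qquad\text{for all }x\in X.
\]
Let $y$ be the answer and $R=\|y-q\|$. By Lemma~\ref{lem:accuracy}, except with further probability $\delta$,
\[
(1-\eps)R-\eps\le(1+\eps)\big((1+\eps)r+\eps\big).
\]
If $y=x^*$ we are done. Otherwise $1\le\|y-x^*\|\le2R$, so the additive terms total at most $3\eps\le6\eps R$. This gives $(1-7\eps)R\le(1+\eps)^2r$, and therefore $R\le(1+20\eps)r$.
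\end{proof}

\subsection{The obstruction to fast queries}

\begin{proof}[Proof of Proposition~\ref{prop:seth}]
Take $\U=\{-1,0,1\}^{2m}$, $N=9^m$ and $\eps=1/(4m)$. Divide the variables into two halves. To an assignment of one half, associate the vector in $\{0,1\}^m$ that marks the clauses in which it makes no literal true. The formula is satisfiable exactly when some vector $\alpha$ of the first half is orthogonal to some vector $\beta$ of the second.

Insert the point $(\alpha,\mathbf 1-\alpha)$ for each distinct $\alpha$, and query $(-\beta,\mathbf 0)$ for each $\beta$. Accept if some query $\beta$ returns an $\alpha$ orthogonal to it. An unsatisfiable formula is never accepted.

The squared distance between the two points is $m+\|\beta\|^2+2\langle\alpha,\beta\rangle$, and
\[
(1+\eps)^2(m+\|\beta\|^2)\le m+\|\beta\|^2+3\eps\cdot2m<m+\|\beta\|^2+2 .
\]
So if $\beta$ has an orthogonal partner, every correct answer to its query is such a partner. A satisfiable formula is thus accepted with probability at least $2/3$. We perform $O(2^{k/2})$ operations on $O(2^{k/2})$ points, which gives the claimed time.
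\end{proof}

\section{Proofs for \codeq}\label{app:codeq}

\subsection{Stability of splits}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Define the \emph{offset} of an element as its rank minus $g(|S|)$, so that $A$ consists of the elements with offset at most $0$. Consider an element of $S\cap S'$. An insertion alone raises each of the two terms by $0$ or $1$, and a deletion alone lowers each by $0$ or $1$. An insertion together with a deletion leaves $g(|S|)$ fixed and moves the rank by at most $1$. So the offset moves by at most $1$, and only $\max A$ or $\min B$ can switch sides. They cannot both switch, since their order is fixed.

If one side gained two elements, these would be the inserted element and the switching one. The other side would then shrink although $|S'|\ge|S|$, contradicting the monotonicity of $g(m)$ and $m-g(m)$. Exchanging $S$ and $S'$ shows that neither side loses two elements.
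\end{proof}

\subsection{Priority queues}

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
View identifiers as binary strings of length $\lceil\log_2N\rceil$. For each prefix $p$, the disk cell with address $p$ holds the largest pair (key, identifier) whose identifier begins with $p$, and is empty if there is none. For a proper prefix, cell $p$ is thus the maximum of cells $p0$ and $p1$.

An update affects only the prefixes of its identifier. Read the siblings of all affected prefixes, whose addresses depend on the identifiers alone. Recompute the affected cells from longest prefix to shortest, and write them back. The cell of the empty prefix gives the maximum.
\end{proof}

\subsection{The quantizer}

\begin{proof}[Proof of Theorem~\ref{thm:codeq}]
The \emph{boundary point} of a nonempty left child is its maximum in its parent's order. That of a nonempty right child is its minimum.

\medskip\noindent\textbf{Build:}
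Main memory holds the codes, the codebook and the rotation. For each of the $2^{L+1}-2$ non-root nodes it also holds the node's size, and the identifier and rotated vector of its boundary point. This is within the stated space. The disk holds each point in rotated and unrotated form. For each non-root node it also holds a queue from Lemma~\ref{lem:queue}, in a separate address range, keyed by the parent's coordinate and with the order reversed for right children.

\medskip\noindent\textbf{Insertion and deletion:}
Rotate the updated point $x$ in $O(d^2)$ time. By Lemma~\ref{lem:stable} and induction from the root, every node undergoes a small change, and each point that enters or leaves a node is $x$ or an old boundary point. The rotated vectors of all these points are in memory.

The changes can therefore be computed from the top down without I/O. Suppose a node with split $(A,B)$ changes from $S$ to $S'$. Let $E$ consist of the entering point, the leaving point, $\max A$ and $\min B$, where they exist. Points outside $E$ keep their sides, so exactly the lowest $g(|S'|)-|A\setminus E|$ points of $E\cap S'$ go left. This takes $O(1)$ comparisons per node. Now perform three I/Os.
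\begin{enumerate}
\item Read the cells that Lemma~\ref{lem:queue} requires for all the queues, and the unrotated vectors of the at most $2^L$ points that move between leaves. Update the codes, sizes and means, and recompute the queues. This identifies the new boundary points.
\item Read the rotated vectors of the new boundary points other than $x$.
\item Write the changed queue cells, and write or erase the record of $x$.
\end{enumerate}
Each step transfers $O(2^L(d+\log N))=O(T)$ words and takes $O(T)$ time. The resulting codes and codebook are those of a fresh build, so the implementation is dynamically consistent.
\end{proof}

\end{document}
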